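# Locating rotation-optimal regression estimators in the partial least squares space.

Claude

*Autonomous unpublished manuscript*

## Abstract

On each orbit of the orthogonal group, the normal regression model has a maximum likelihood estimator and a best equivariant estimator of the fitted values. Neither is defined through partial least squares (PLS). We show that both lie close to the span of the first $m$ PLS weight vectors, as does the posterior mean under any invariant prior. The bound holds for every data set in general position, and involves neither the dimension nor the number of relevant components. For bounded shrinkage factors the squared distance is of order at most $1/m$, and this order is exact. When $p/n$ and the signal are bounded, cutting any equivariant estimator down to $m$ PLS components therefore adds $O(\log m/m)$ to its in-sample risk at a given condition number, and $O((\log m/m)^{2/3})$ however collinear the data are. An increase of order $1/m$ cannot be avoided.

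KEY WORDS: Collinearity; Equivariance; Krylov Space; Partial Least Squares Regression; Reflection; Shrinkage Factors.

## 1 Introduction.

Helland (n.d.) treats regression for collinear data through the rotation group in the $x$-space. Each orbit of the group has a best equivariant estimator, given by integrals over the group, and its first approximation is the maximum likelihood estimator on the orbit. PLS enters that discussion as a model assumption, namely that few eigenspaces of the covariance matrix are relevant. The space in which sample PLS works plays no part in the optimality argument.

We ask whether symmetry alone leads to that space. How far from the first $m$ PLS directions can an estimate be, if it is optimal on some orbit?

One might expect the answer to be very far. An orbit has about $2p$ free indices, and the optimal estimator may use them all, while the shrinkage factors of an $m$-component estimate must follow a polynomial of degree $m$. But an optimal estimate has one simple property: its fit cannot be improved by rotating it or by mirroring it in a subspace. With a single response variable, this property turns out to be enough.

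Section 2 formulates the property, and Section 3 shows that it makes a certain quadratic form nonnegative. The distance bound follows in Section 4, and its consequences for risk are given in Section 5.

## 2 The model, the PLS spaces and aligned estimates.

Let $(X,y)$ consist of $n$ independent observations with $x\sim N_p(0,\Sigma)$ and $y\mid x\sim N(\beta'x,\sigma^2)$, where $\Sigma>0$ and $\sigma>0$. Unknown means only reduce $n$ by one. Put
$$S=X'X/n,\qquad s=X'y/n,\qquad \sigma_y^2=\sigma^2+\beta'\Sigma\beta .$$
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|x\|_S^2=x'Sx$ and $[A,K]=AK-KA$. The letters $C,c$ denote positive absolute constants.

An orthogonal matrix $Q$ acts by $X\to XQ$ and $(\Sigma,\beta)\to(Q'\Sigma Q,Q'\beta)$. Unlike Helland we include reflections; the usual methods are equivariant under these too. Up to terms which are constant on the orbit, the log likelihood is
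$$-\frac{n}{2\sigma^2}\{\operatorname{tr}(BS)-2\beta's\},\qquad B=\sigma^2\Sigma^{-1}+\beta\beta'. \tag{1}$$

Our loss is $\|\hat\beta-\beta\|_S^2$, the version of Helland's loss in which $\Sigma$ is replaced by $S$. Let $\bar\beta$ be the posterior mean under the uniform prior on the true orbit. The risk $R$ of an equivariant estimator is constant on the orbit, so
$$R(\hat\beta)=R(\bar\beta)+E\|\hat\beta-\bar\beta\|_S^2. \tag{2}$$
Thus $\bar\beta$ is the minimum risk equivariant estimator, given the orbit.

Let $l_1>\dots>l_r$ be the nonzero eigenvalues of $S$, with unit eigenvectors $v_i$, and write $x_i=v_i'x$ for any vector $x$. We assume that these eigenvalues are simple and that all $s_i\ne0$, which holds with probability one. The *shrinkage factors* of an estimate $b$ are $\phi_i=l_ib_i/s_i$. They equal 1 for least squares.

The *PLS space* is $\mathcal K_m=\operatorname{span}(s,Ss,\dots,S^{m-1}s)$, and PLS is least squares within it (Helland, 1988). Let $\Pi_m$ be the orthogonal projection upon $\mathcal K_m$. The weight vectors $w_1,\dots,w_r$ are found by orthonormalizing $s,Ss,\dots$. In this basis $S$ is tridiagonal, with $c_j=w_j'Sw_{j+1}>0$. Our object of study is
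$$\delta_m(b)=\min_{x\in\mathcal K_m}\|b-x\|_S,$$
which vanishes for $m\ge r$.

Call a pair $(B,b)$, with $B$ symmetric, *aligned* with the data if
$$D(Q)=\operatorname{tr}\{B(QSQ'-S)\}-2b'(Qs-s)\ge0\quad\text{for all orthogonal }Q. \tag{3}$$

**Proposition 1.**

*The following pairs are aligned:*

*(a) Any maximum likelihood estimate of $(B,\beta)$ on an orbit, or in a model which is a union of orbits.*

*(b) The posterior mean of $(B,\beta)$, when it exists, under any invariant prior.*

**Proof.**

Part (a) is immediate from (1). For (b), consider first a single orbit. The integral of the likelihood over the orbit is unchanged when $(S,s)$ is replaced by $(QSQ',Qs)$. Hence $E_{\rm post}\exp\{-nD(Q)/2\sigma^2\}=1$, and Jensen's inequality gives $E_{\rm post}D(Q)\ge0$. Since $D(Q)$ is linear in $(B,\beta)$, this is the claim. For a general prior, condition on the orbit. ∎

Alignment survives when $B,b,S,s$ are compressed to a space $V$ spanned by some of the $v_i$: use only those $Q$ which are the identity on $V^\perp$. In particular we may compress to the range of $S$, which leaves $\delta_m(b)$ unchanged. In Sections 3 and 4 we therefore take $p=r$.

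## 3 From reflections to all symmetric matrices.

Put $G=sb'-SB$ and write $Q=I-Z$. Expanding (3) gives
$$D(Q)=\operatorname{tr}(BZSZ')+2\operatorname{tr}(GZ). \tag{4}$$
For an aligned pair, $D$ is stationary at $Q=I$. So $G$ is symmetric, that is,
$$[S,B]=sb'-bs'. \tag{5}$$

For symmetric $K$ define
$$TK=\bigl(2^{-1/2}[S,K],\;Ks\bigr),\qquad UK=\bigl(-2^{-1/2}[B,K],\;Kb\bigr).$$
These are pairs consisting of an antisymmetric matrix and a vector, and we give such pairs the entrywise inner product. Multiplying out, we find for symmetric $K,L$ that
$$H(K,L):=\langle UK,TL\rangle=\operatorname{tr}(BKSL)+\operatorname{tr}(GKL).$$
Since $G$ is symmetric, so is the bilinear form $H$. For an orthogonal projection $P$, equation (4) gives
$$4H(P,P)=D(I-2P)\ge0. \tag{6}$$

A quadratic form which is nonnegative on projections need not be nonnegative elsewhere. The key to this paper is that $H$ is.

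**Proposition 2.**

*If $(B,b)$ is aligned, then $H(K,K)\ge0$ for every symmetric $K$.*

**Proof.**

If $TK=0$, then $K$ annihilates every $S^js$, so $K=0$. The domain of $T$ has dimension $r(r+1)/2$, and its target has dimension $r(r-1)/2+r$. These are equal, so $T$ is a bijection.

Let $\mu$ be the minimum of $H(K,K)$ subject to $\langle TK,TK\rangle=1$, and let $K$ attain it. By the symmetry of $H$,
$$\langle UK-\mu TK,\;TL\rangle=0\quad\text{for all symmetric }L.$$
Since $T$ is onto, $UK=\mu TK$. This says that $K$ commutes with $B+\mu S$ and annihilates $b-\mu s$.

The projection $P\neq0$ upon the range of $K$ has the same two properties. Hence $UP=\mu TP$, and $H(P,P)=\mu\langle TP,TP\rangle$. By (6), $\mu\ge0$. ∎

## 4 The distance to the PLS space.

Define
$$\rho_j=-c_j\,w_j'Bw_{j+1},\qquad \epsilon_m=\Bigl(\sum_{j=1}^m\rho_j^{-1}\Bigr)^{-1},$$
with $\epsilon_m=0$ if one of these $\rho_j$ vanishes. For a maximum likelihood estimate, $2n\rho_j/\sigma^2$ is the log likelihood lost by mirroring the estimate in $\mathcal K_j$.

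**Theorem 1.**

*Let $(B,b)$ be aligned and $1\le m<r$. Then all $\phi_i$ and all $\rho_j$ are nonnegative. There is a convex combination $b^{(m)}$ of $\Pi_1b,\dots,\Pi_mb$ such that, for every $M\geq 0$,*
$$\sum_{i:\,\phi_i\le M}l_i\bigl(b_i-b^{(m)}_i\bigr)^2\le M\epsilon_m. \tag{7}$$
*In particular, $\delta_m(b)^2\le\phi_{\max}\,\epsilon_m$.*

**Proof.**

Let $P_j=I-\Pi_j$. Then $P_js=0$, and tridiagonality gives $[S,P_j]=c_j(w_jw_{j+1}'-w_{j+1}w_j')$. Therefore
$$H(P_k,P_j)=-c_j\,w_j'[B,P_k]w_{j+1},$$
which equals $\rho_j$ for $k=j$ and 0 otherwise. In particular $\rho_j\ge0$.

Let $K=\sum_{j\le m}\theta_jP_j$ with $\theta_j=\epsilon_m/\rho_j$. If some $\rho_j$ vanishes, put all the weight on one such index instead. Then $H(K,K)=\epsilon_m$, and $e=Kb$ equals $b-b^{(m)}$ with $b^{(m)}=\sum\theta_j\Pi_jb$.

For a vector $u$, let $L=\sum_i(u_i/s_i)v_iv_i'$. Then $TL=(0,u)$, so
$$H(K,L)=u'e,\qquad H(L,L)=\sum_i\phi_iu_i^2/l_i.$$
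Proposition 2 shows that $\phi_i\ge0$, and it allows the Cauchy–Schwarz inequality for $H$:
$$(u'e)^2\le\epsilon_m\sum_i\phi_iu_i^2/l_i.$$
Taking $u_i=l_ie_i$ when $\phi_i\le M$, and $u_i=0$ otherwise, gives (7). ∎

The number $\epsilon_m$ can be bounded through the progress of ordinary PLS. For $\nu\ge0$ put $S_\nu=S+\nu I$ and
$$\kappa=\|S_\nu^{1/2}BS_\nu^{1/2}\|,\qquad \Delta_j=\min_{x\in\mathcal K_j}\|S_\nu^{-1}s-x\|_{S_\nu}^2,$$
where $\mathcal K_0=\{0\}$. The main case is $\nu=0$. Then $n\Delta_j$ is the residual sum of squares of $j$-component PLS minus that of least squares. The constant $\kappa$ sets the scale: for $B$ as in (1) and $S=\Sigma$ it equals $\sigma_y^2$.

**Corollary 1.**

*Assume also that $B\ge0$, as holds in Proposition 1. Then $\epsilon_m\le\kappa/\log(\Delta_0/\Delta_m)$, and so*
$$\delta_m(b)^2\le\frac{\phi_{\max}\,\kappa}{\log(\Delta_0/\Delta_m)}. \tag{8}$$
*If $S_\nu$ has condition number at most $k$ and $m\ge\sqrt k$, then $\log(\Delta_0/\Delta_m)\ge2m/\sqrt k$.*

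The proof is given in Appendix 1.

Thus $\delta_m(b)^2\le\phi_{\max}\kappa\sqrt k/(2m)$. Least squares and ridge regression are approached from $\mathcal K_m$ at a geometric rate, so $1/m$ may look crude. It is in fact the true order, and the factor $\phi_{\max}$ is needed.

**Proposition 3.**

*Let $1\le M\le m$ and $p=4m$. There are data $(S,s)$ with $I\le S\le2I$, and an orbit with $\sigma=1$, $I/4\le\Sigma\le I$ and $|\beta|\le1$, on which the maximum likelihood estimate $b$ is unique and satisfies*
$$\phi_{\max}<M,\qquad \kappa\le8\quad(\nu=0),\qquad \delta_m(b)^2\ge cM/m.$$
*For the same $(S,s)$ and large $n$, these inequalities also hold for $\bar\beta$.*

The proof is given in Appendix 2.

## 5 The price in risk; relation to other regression methods.

Given an equivariant estimator $\hat\beta$, let $\hat\beta_{[m]}$ be its projection upon $\mathcal K_m$ in $\|\cdot\|_S$. This amounts to regressing its fitted values on the first $m$ PLS scores. By (2) and Pythagoras' theorem,
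$$R(\hat\beta_{[m]})\le R(\hat\beta)+\mathcal E_m,\qquad \mathcal E_m=E\,\delta_m(\bar\beta)^2,$$
with equality for $\hat\beta=\bar\beta$. So $\mathcal E_m$ is exactly the price of confining equivariant estimation to $m$ PLS components. The truncation itself needs no knowledge of the orbit.

Under the model, large shrinkage factors are rare, and they disappear from the bounds.

**Theorem 2.**

*Let $\lambda_{\max}$ and $\lambda_{\min}$ be the extreme eigenvalues of $\Sigma$. For all $n,p,m$ and all parameter values,*
$$\text{(a)}\qquad \mathcal E_m\le C\Bigl(1+\frac pn\Bigr)\sigma_y^2\sqrt{\frac{\lambda_{\max}}{\lambda_{\min}}}\;\frac{\log(m+1)}{m},$$
$$\text{(b)}\qquad \mathcal E_m\le C\Bigl(1+\frac pn\Bigr)\bigl(\sigma^2+\lambda_{\max}|\beta|^2\bigr)\Bigl(\frac{\log(m+1)}{m}\Bigr)^{2/3}.$$

Part (b) does not involve the small eigenvalues, so it covers arbitrarily collinear data. The next result shows that the slow rate also occurs for data drawn from the model.

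**Theorem 3.**

*For each $m$ there are $p\le n$ and a parameter value with $\sigma=1$, $I\le\Sigma\le2I$ and $|\beta|\le1$, for which $\mathcal E_m\ge c/m$.*

The proofs are given in Appendices 3 and 4.

Frank and Friedman (1993) and Butler and Denham (2000) pointed to the peculiar shrinkage factors of PLS. Their criticism concerns the point which PLS selects in $\mathcal K_m$, and it stands. Theorem 2 concerns the space: ridge regression, principal component regression, continuum regression and every other equivariant method can be moved into it at a small, uniform cost.

The closest earlier result we know is that of Lu, Goodhill and Hu (2026). They select a point in $\mathcal K_m$ by leave-one-out fitting and compare it with the best fixed filter $h(S)s$ as $p/n$ tends to a constant. The approximation error decays geometrically in $m$ if that filter is assumed analytic. Stark, Köstenberger and Dörnemann (2026) also study optimality among fixed filters in this limit. Both papers treat out-of-sample risk and allow non-normal data.

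Here the comparison is with all equivariant estimators, including nonlinear ones which know the orbit. The sample size is arbitrary, and no smoothness is assumed. Theorem 1 holds for each data set, whether or not the model is true, and Theorem 3 shows that no geometric rate holds uniformly.

Theorem 1 also locates estimates which are hard to compute, such as the maximum likelihood estimate in the PLS model (Helland, 1992). Maximizing (1) on an orbit is a trace problem with a rank-one linear term, a class which Chen and Xia (2026) show to be NP-hard.

Our results concern the exact maximizer, which in general differs from the stratumwise ridge solution in Theorem 2 of Helland (n.d.). Indeed, (5) reads
$$\sigma^2[S,\Sigma^{-1}]=(s-S\beta)\beta'-\beta(s-S\beta)'.$$
So for $\beta\ne0$, the fitted $\Sigma$ commutes with $S$ only when $\beta$ solves a ridge equation with one common parameter.

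## 6 Final remarks.

Several ingredients have relatives elsewhere. Alignment is a regression analogue of order preservation for covariance estimators (Sheena and Takemura, 1992). Proposition 2 resembles the passage from decomposable to general tensors in multiparameter spectral theory (Atkinson, 1972). Spreading a cutoff over many steps of a tridiagonal matrix is a familiar device in operator theory, and Appendix 4 uses spectral averaging in the manner of Simon and Wolff (1986).

Some questions are not settled here. A logarithm separates Theorem 2(a) from Theorem 3, and we have not shown that the exponent $2/3$ is best possible. Under the loss weighted by $\Sigma$, the minimum risk estimator is $E_{\rm post}(\Sigma)^{-1}E_{\rm post}(\Sigma\beta)$. Our upper bounds cover its first approximation, the maximum likelihood estimate on the orbit, but not the exact expression. Finally, the dimension count in Proposition 2 requires a single response, so multivariate regression will need another argument.

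## References.

Atkinson, F.V. (1972). *Multiparameter Eigenvalue Problems.* Academic Press.

Butler, N.A. and Denham, M.C. (2000). The peculiar shrinkage properties of partial least squares regression. *J. R. Statist. Soc. B* 62, 585–593.

Chen, Y. and Xia, Y. (2026). A rank-one linear term makes orthogonal trace minimization NP-hard. arXiv:2612.06647.

Davidson, K.R. and Szarek, S.J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* I, 317–366. North-Holland.

Frank, I.E. and Friedman, J.H. (1993). A statistical view of some chemometrics regression tools. *Technometrics* 35, 109–135.

Helland, I.S. (1988). On the structure of partial least squares regression. *Commun. Statist. Simul. Comput.* 17, 581–607.

Helland, I.S. (1992). Maximum likelihood regression on relevant components. *J. R. Statist. Soc. B* 54, 637–647.

Helland, I.S. (n.d.). Approaching regression methods through symmetry arguments. Preprint, University of Oslo.

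Lu, T., Goodhill, G.J. and Hu, H. (2026). Optimal spectral shrinkage via Krylov approximation. arXiv:2611.02122.

Sheena, Y. and Takemura, A. (1992). Inadmissibility of non-order-preserving orthogonally invariant estimators of the covariance matrix in the case of Stein's loss. *J. Multivariate Anal.* 41, 117–131.

Simon, B. and Wolff, T. (1986). Singular continuous spectrum under rank one perturbations and localization for random Hamiltonians. *Comm. Pure Appl. Math.* 39, 75–90.

Stark, T., Köstenberger, G. and Dörnemann, N. (2026). Beyond weak convergence of signed spectral measures: Eigenvector overlaps and high-dimensional prediction risk. arXiv:2611.14836.

## Appendix 1: Proof of Corollary 1.

For $j<r$, let $d_j=S_\nu^{-1}s-x$ with the minimizing $x\in\mathcal K_j$. The vector $S_\nu d_j$ lies in $\mathcal K_{j+1}$ and is orthogonal to $\mathcal K_j$, so
$$S_\nu d_j=\alpha_jw_{j+1},\qquad w_{j+1}'S_\nu^{-1}w_{j+1}=\Delta_j/\alpha_j^2. \tag{9}$$
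Here $\alpha_j\ne0$, since a nonzero polynomial of degree at most $j$ cannot vanish at all $r$ eigenvalues.

The vector $h=d_{j-1}-d_j$ lies in $\mathcal K_j$ and satisfies $S_\nu h=\alpha_{j-1}w_j-\alpha_jw_{j+1}$. Taking inner products with $w_{j+1}$ and with $h$ gives
$$c_j\,w_j'h=-\alpha_j,\qquad \Delta_{j-1}-\Delta_j=\alpha_{j-1}\,w_j'h.$$
Hence $c_j=|\alpha_{j-1}\alpha_j|/(\Delta_{j-1}-\Delta_j)$. Since $0\le B\le\kappa S_\nu^{-1}$, the Cauchy–Schwarz inequality and (9) give
$$\rho_j\le\kappa\,\frac{\sqrt{\Delta_{j-1}\Delta_j}}{\Delta_{j-1}-\Delta_j}\le\frac{\kappa}{\log(\Delta_{j-1}/\Delta_j)}.$$
The last step uses $t-1/t\ge2\log t$ for $t\ge1$. Summing the reciprocals proves the first claim.

Next, $\Delta_m\le\Delta_0\max_i\psi(l_i+\nu)^2$ for every polynomial $\psi$ of degree at most $m$ with $\psi(0)=1$. The scaled Chebyshev polynomial gives
$$\frac{\Delta_0}{\Delta_m}\ge\cosh^2\Bigl(m\log\frac{\sqrt k+1}{\sqrt k-1}\Bigr)\ge\tfrac14e^{4m/\sqrt k}.$$
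For $m\ge\sqrt k$ this is at least $e^{2m/\sqrt k}$. ∎

## Appendix 2: Proof of Proposition 3.

Let $\tau=1/7$, and let $g_1,\dots,g_p$ alternate between $1/4$ and $1/2$. Put
$$S=\operatorname{diag}\Bigl(1+\frac{i-1}p\Bigr),\qquad s=\frac{\tau}{p\sqrt M}\mathbf 1,\qquad b=\frac{\tau\sqrt M}{p}\,g,\qquad B=4I-S+\frac Np,$$
where $N_{ii}=0$ and $N_{ij}=\tau^2(g_j-g_i)/(i-j)$. Then (5) holds, and $\phi_i=S_{ii}Mg_i<M$.

By Hilbert's inequality, the matrix with zero diagonal and entries $1/(i-j)$ has norm at most $\pi$. Now $N/\tau^2$ is its commutator with $\operatorname{diag}(g_i-3/8)$, so $\|N\|\le\tau^2$. Therefore $\sigma=1$, $\beta=b$ and $\Sigma^{-1}=B-bb'$ define an orbit with the stated bounds, and $\kappa\le8$.

We show that $D(Q)>0$ for $Q\ne I$. With $Z=I-Q$ we have $Z+Z'=ZZ'=Z'Z$, so (4) and (5) give
$$D(Q)=(Z'b)'(Z's)-\operatorname{tr}(Z'B[S,Z]).$$
Put $d^2=\sum Z_{ii}^2$ and $x^2=\sum(i-j)^2Z_{ij}^2$, with $d,x\geq0$. The Frobenius norm of $[S,Z]$ is $x/p$, and that of $Z$ is at most $d+x$. Since $ZZ'=Z'Z$,
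$$\operatorname{tr}(Z'[S,Z])=0,\qquad \operatorname{tr}(Z'S[S,Z])=x^2/(2p^2).$$
The term involving $N$ is at most $\tau^2x(d+x)/p^2$ in absolute value.

Since $\sum_{k\ne0}k^{-2}<4$, the off-diagonal entries of $Z$ contribute vectors of length at most $2x$ to $Z'\mathbf 1$ and at most $x$ to $Z'g$. Hence $(Z'g)'(Z'\mathbf 1)\ge d^2/4-2dx-2x^2$. Altogether,
$$p^2D(Q)\ge\frac{x^2}2+\tau^2\Bigl(\frac{d^2}4-3dx-3x^2\Bigr)\ge\frac{x^2}{14}+\frac{\tau^2d^2}{8}.$$
So $(B,b)$ is the unique maximizer on its orbit.

An element of $\mathcal K_m$ is $q(S)s$ with $\deg q<m$. Divide the indices into $2m$ consecutive pairs. The polynomial $q-3M/8$ changes sign within fewer than $m$ of them. Each remaining pair contains an index with $|q(S_{ii})-Mg_i|\ge M/8$. Thus
$$\delta_m(b)^2\ge m\,\frac{M^2}{64}\,\frac{\tau^2}{p^2M}=\frac{\tau^2M}{1024\,m}.$$
As $n\to\infty$ with $(S,s)$ fixed, the posterior concentrates at the unique maximizer. This gives the last claim, with a smaller $c$. ∎

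## Appendix 3: Proof of Theorem 2.

By invariance we may draw the parameter uniformly from its orbit. Put $\omega=\|\Sigma^{-1/2}S\Sigma^{-1/2}\|$. The norm of an $n\times p$ standard normal matrix exceeds $\sqrt n+\sqrt p+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). With $B$ as in (1), we therefore have
$$E\omega\le C(1+p/n),\qquad S\le\omega\Sigma,\qquad B\le\sigma_y^2\Sigma^{-1}. \tag{10}$$
Let $\phi_i$ be the shrinkage factors of $\bar\beta$, and fix $t=4\sqrt{\log(m+1)}$ and $M=(1+t)^2$.

**Lemma 1.**

*Let $V$ be spanned by a set of the $v_i$ determined by $X$. Let $x$ be a data-dependent vector with $|x|\le|\beta|$, lying in the $m$th PLS space of the data compressed to $V$. Then*
$$E\sum_{v_i\in V,\ \phi_i>M}l_i(\bar\beta_i-x_i)^2\le C\bigl(\sigma^2m^{-2}+|\beta|^2\lambda_{\max}\,m^{-3}E\omega\bigr).$$

**Proof.**

Put $z_i=\sqrt{n/l_i}\,s_i/\sigma$ and $\eta_i=\sqrt{nl_i}\,\beta_i/\sigma$. Given $X$ and the parameter, the $\xi_i=z_i-\eta_i$ are independent standard normal. Let $t_i=(E_{\rm post}\xi_i^2)^{1/2}$ and $\bar\eta_i=E_{\rm post}\eta_i$. Then
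$$\phi_i=\bar\eta_i/z_i\le1+t_i/|z_i|.$$

Reflecting the parameter in $v_i^\perp$ changes the sign of $\eta_i$, and changes (1) only through its term $\eta_iz_i$. Hence $\bar\eta_i=E_{\rm post}\{\eta_i\tanh(\eta_iz_i)\}$, so
$$\phi_i\le E_{\rm post}\eta_i^2\le(|z_i|+t_i)^2.$$
Using the first bound for $|z_i|\ge1$ and the second otherwise, we get $\phi_i\le(1+t_i)^2$.

Thus $\phi_i>M$ implies $t_i>t$. It also implies $|\bar\eta_i|\le2|\bar\eta_i-z_i|\le2t_i$. By Jensen's inequality $e^{t_i^2/4}\le E_{\rm post}e^{\xi_i^2/4}$. Since $r\le n$,
$$E\sum_{\phi_i>M}l_i\bar\beta_i^2\le\frac{4\sigma^2}n\sum_iE(t_i^2;\,t_i>t)\le C\sigma^2e^{-t^2/8}\le C\sigma^2m^{-2}.$$

Next, $x_i^2\le h_i|\beta|^2$, where $h_i$ is the squared length of the projection of $v_i$ upon the PLS space in question. We have $\sum h_i\le m$ and
$$h_i=\max_{\deg q<m}\frac{q(l_i)^2s_i^2}{\sum_{v_j\in V}q(l_j)^2s_j^2}=\frac{z_i^2}{z_i^2+A_i},$$
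where $A_i\ge0$ does not involve $\xi_i$.

Condition on everything except $\xi_i$, and let $h^*$ be the value of $h_i$ at $z_i=|\eta_i|+1$. Then $h_i\le(1+|\xi_i|)^2h^*$, while $Eh_i\ge P(\xi_i>1)h^*$. So $E(h_ie^{\xi_i^2/4})\le C\,Eh_i$, conditionally. It follows that
$$E\sum_{\phi_i>M}l_ix_i^2\le|\beta|^2e^{-t^2/4}\,E\sum_il_1h_ie^{\xi_i^2/4}\le C|\beta|^2m^{-3}El_1.$$
Finally $l_1\le\omega\lambda_{\max}$. ∎

*Part (a).* Put $k=\lambda_{\max}/\lambda_{\min}$. We always have $\mathcal E_m\le E\|\bar\beta\|_S^2\le\sigma_y^2$, so assume $\sqrt{k+1}\le m<r$.

Take $\nu=l_1/k$. Then $S_\nu$ has condition number at most $k+1$, and $S_\nu\le2\omega\Sigma$. By (10) and convexity of the norm, the posterior mean of $B$ has $\kappa\le2\sigma_y^2E_{\rm post}\omega$. Corollary 1 gives
$$E\epsilon_m\le C\sigma_y^2\,\frac{\sqrt k}{m}\,E\omega.$$
Apply (7) to the indices with $\phi_i\le M$, and Lemma 1 with $x=b^{(m)}$ to the others. This is allowed since $|b^{(m)}|\le|\bar\beta|\le|\beta|$. As $|\beta|^2\lambda_{\max}\le k\sigma_y^2\le m^2\sigma_y^2$ and $M\le C\log(m+1)$, part (a) follows.

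*Part (b).* We may assume that $m$ is large. Put
$$N=\lceil(m/\log m)^{1/3}\rceil,\qquad J=\lfloor m/(6N)\rfloor\ge\log m,\qquad a=l_1/(16N^2).$$
We first approximate on the eigenvalues above $a$, and then suppress the approximating polynomial below $a$.

Compress to $V=\operatorname{span}\{v_i:l_i\ge a\}$ and take $\nu=0$. The symbols $b,\kappa,\Delta_j,w_j,\alpha_j$ now refer to the compressed posterior mean and data. By (10), $E\kappa\le\sigma_y^2E\omega$. Put $Y=\sum_{i\le r}s_i^2/l_i\le y'y/n$. We define a polynomial $q$ in two cases.

If $\Delta_0<Y/m$, take $q=0$. The indices in $V$ with $\phi_i\le M$ then contribute at most $M^2\Delta_0\le M^2Y/m$ to $\|\bar\beta-q(S)s\|_S^2$.

Otherwise let $j$ be the first index with $\Delta_j\le e^{-J}\Delta_0$. The condition number on $V$ is at most $16N^2$, so $j\le2NJ$ by Corollary 1. Define $q$, of degree less than $j$, by $q(S)s=b^{(j)}$ on $V$, with $b^{(j)}=b$ if $j=\dim V$. The same indices now contribute at most $M\kappa/J$.

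In this second case we must bound $q$ on $[0,a]$. For $i<j$ write $w_{i+1}=\pi_i(S)s$ on $V$, where $\deg\pi_i=i$. The zeros of $\pi_i$ are eigenvalues of a compression of $S$ within $V$, and so are at least $a$. Thus $|\pi_i|\le|\pi_i(0)|$ on $[0,a]$. By (9), $\pi_i(0)=1/\alpha_i$, and
$$\alpha_i^2=|Sd_i|^2\ge a\Delta_i>ae^{-J}\Delta_0.$$
Since $|b^{(j)}|\le|\beta|$, we get $q^2\le|\beta|^2je^J/(a\Delta_0)$ on $[0,a]$. In both cases, therefore,
$$\sum_{l_i<a}l_iq(l_i)^2s_i^2\le a|\beta|^2m^2e^J\le a|\beta|^2e^{3J}. \tag{11}$$

For $l=l_1\sin^2\vartheta$, let
$$F(l)=\Bigl(\frac{\sin N\vartheta}{N\sin\vartheta}\Bigr)^2=\sum_{|k|<N}\frac{N-|k|}{N^2}\cos2k\vartheta.$$
This is a polynomial in $l$ of degree $N-1$. On $[0,l_1]$ it satisfies $0\le F\le1$, $lF(l)\le16a$ and $1-F(l)\le N^2l/l_1$.

Let $\chi(l)$ be the probability of at least $2J$ successes in $4J$ independent trials with success probability $1-F(l)$. It is a polynomial of degree at most $4NJ$. Markov's inequality gives $1-\chi\le2F$, and on $[0,a]$ we have $\chi\le2^{4J}16^{-2J}=16^{-J}$.

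The vector $\chi(S)q(S)s$ lies in $\mathcal K_m$, and its difference from $\bar\beta$ is
$$(I-\chi(S))\bar\beta+\chi(S)\bigl(\bar\beta-q(S)s\bigr).$$
The first term has squared $S$-norm at most $32a|\beta|^2$. By (11), the eigenvalues below $a$ contribute at most $4a|\beta|^2$ to that of the second. On $V$ we use $\chi\le1$, the two cases above and Lemma 1. The result is
$$\mathcal E_m\le C\Bigl(1+\frac pn\Bigr)\bigl(\sigma^2+\lambda_{\max}|\beta|^2\bigr)\Bigl(\frac1{N^2}+\frac MJ+\frac{M^2}m\Bigr).$$
Each of the last three terms is at most $C(\log m/m)^{2/3}$. ∎

## Appendix 4: Proof of Theorem 3.

Let $p$ be even and $n=Np^2$. Take $\sigma=1$, $\Sigma=\operatorname{diag}(\lambda_i)$ and $\beta=\gamma n^{-1/2}u$. Here the $\lambda_i$ are uniform on $[1,2]$ and the entries of $u$ are random signs, all independent. The constants $\gamma\ge6$ and $N\geq\gamma^2$ are chosen below. It suffices to prove the bound on average over these parameters.

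Write $S=\Sigma^{1/2}W\Sigma^{1/2}$, and let $\mathcal A$ be the event $\|W-I\|\le1/2$. On $\mathcal A$ we have $1/2\le l_j\le3$. Since $E\operatorname{tr}(W-I)^2=p(p+1)/n\le2/N$, both $P(\mathcal A^c)$ and $E(l_1;\mathcal A^c)$ are at most $C/N$.

*Step 1.* With $\zeta_j=v_j'u$, we claim that
$$E\Bigl\{\sum_j(|\zeta_j|-1)^2;\ \mathcal A\Bigr\}\le CpN^{-1/2}. \tag{12}$$

Let $V_{ij}$ be the $i$th entry of $v_j$. Averaging over $u$ gives $E\zeta_j^2=1$ and $E|\zeta_j|\ge\max_i|V_{ij}|\ge\sum_iV_{ij}^4$. Hence
$$E_u(|\zeta_j|-1)^2\le2\sum_iV_{ij}^2(1-V_{ij}^2).$$

Fix $i$, fix $W$ in $\mathcal A$, and fix all the $\lambda$'s except $\lambda_i$. Delete row and column $i$ from $S$, and let $\mu_k$ be the eigenvalues of what remains. In the corresponding eigenbasis, the deleted column without its diagonal entry is $\sqrt{\lambda_i}\,h$, where $h$ does not depend on $\lambda_i$. The eigenvector equation gives
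$$1-V_{ij}^2\le f(l_j),\qquad f(l)=\sum_k\min\Bigl\{1,\frac{2h_k^2}{(l-\mu_k)^2}\Bigr\}.$$

Also $\partial l_j/\partial\lambda_i=l_jV_{ij}^2/\lambda_i\ge V_{ij}^2/4$. Almost surely the $l_j$ strictly interlace the $\mu_k$, so they move in disjoint intervals as $\lambda_i$ varies. Therefore
$$\int_1^2\sum_jV_{ij}^2(1-V_{ij}^2)\,d\lambda_i\le4\int f(l)\,dl\le C\sqrt p\,|h|.$$
Since $E|h|^2\le2p/n$, summing over $i$ proves (12).

Call $j$ *good* if $|\zeta_j|\ge1/2$. By (12), the expected number of other indices on $\mathcal A$ is at most $CpN^{-1/2}$. In the notation of Lemma 1, $z_j=\eta_j+\xi_j$ with $\eta_j=\gamma\sqrt{l_j}\,\zeta_j$. On $\mathcal A$, a good index has $|\eta_j|\ge\gamma/\sqrt8>2$.

*Step 2.* The estimator $\gamma n^{-1/2}\sum_j\operatorname{sign}(s_j)v_j$ is equivariant, and its loss is
$$\frac{\gamma^2}n\sum_jl_j(\operatorname{sign}z_j-\zeta_j)^2.$$
On $\mathcal A$, the signs of $z_j$ and $\zeta_j$ differ at a good index with probability at most $e^{-\gamma^2/16}$. Off $\mathcal A$ the loss is at most $4\gamma^2pl_1/n$. Together with (12), this bounds the average of $R(\bar\beta)$ by
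$$C\gamma^2\bigl(N^{-1/2}+e^{-\gamma^2/16}\bigr)\,p/n. \tag{13}$$

*Step 3.* For $x=q(S)s$ in $\mathcal K_m$, put $\psi(l)=1-lq(l)$. Then
$$n\|x-\beta\|_S^2=\sum_j\bigl(\xi_j-\psi(l_j)z_j\bigr)^2.$$

Divide the ordered eigenvalues into $p/2$ consecutive pairs. On $\mathcal A$, call a pair *split* if both members are good, both have $1\le|\xi_j|\le2$, and $\xi_j\eta_j$ has opposite signs at the two members. A pair of good indices is split with conditional probability $c_0=2P(1\le\xi_1\le2)^2$. For large $N$ the expected number of split pairs is therefore at least $c_0p/4$.

In a split pair, $\xi_jz_j$ also has opposite signs at the two members. Unless $\psi$ changes sign within the pair, one member has $\psi(l_j)z_j\xi_j\le0$ and contributes at least 1 to the sum. But $\psi$ changes sign within at most $m$ pairs.

Let $p$ be the least even integer exceeding $8m/c_0$. Then every estimator with values in $\mathcal K_m$ has average risk at least
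$$(c_0p/4-m)/n\ge c_0p/(8n).$$

Now choose $\gamma$, and then $N$, as absolute constants making (13) at most $c_0p/(16n)$. The average of $\mathcal E_m=R(\bar\beta_{[m]})-R(\bar\beta)$ is then at least $c_0/(16Np)\ge c/m$. ∎
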